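# A short proof of the convergence rates of $\ell_1^2-\eta\ell_2^2$ sparsity regularization for nonlinear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ding obtained the rates $\mathcal O(\delta^{1/2})$ and $\mathcal O(\delta)$ for Tikhonov regularization with the penalty $\|\cdot\|_{\ell_1}^2-\eta\|\cdot\|_{\ell_2}^2$, $0<\eta<1$, under two different conditions on the nonlinear operator. Their proof uses a separate estimate of the penalty for each rate, and both estimates need an a priori bound on the regularized solution. We replace them by one elementary inequality, valid on all of $\ell_1$, from which each rate follows by a substitution. The same inequality improves the first rate to $\mathcal O(\delta)$ and extends the second to $\eta=1$. We also give a short proof that minimizers are sparse, for every exponent $q\ge1$ of the data term.

**Keywords.** Sparsity regularization, nonlinear inverse problem, non-convex penalty, convergence rate, variational inequality

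## 1 Introduction

The non-convex penalty
$$\mathcal R_\eta(x)=\|x\|_1^2-\eta\|x\|_2^2,\qquad 0<\eta\le1,$$
was proposed in [9] as a variant of the $\ell_1-\eta\ell_2$ penalty in which the subtracted term is smooth. Here $\|\cdot\|_p$ is the norm of the real sequence space $\ell_p$, and $\mathcal R_\eta=+\infty$ outside $\ell_1$. The unit vectors are denoted by $e_i$.

Consider an equation
$$F(x)=y,\tag{1.1}$$
where $F$ maps $\ell_2$ into a Hilbert space $Y$, and the available data satisfy $\|y^\delta-y\|_Y\le\delta$. For $\alpha>0$ and $q\ge1$, a regularized solution is a minimizer of
$$\mathcal J^\delta_{\alpha,\eta}(x)=\frac1q\|F(x)-y^\delta\|_Y^q+\alpha\mathcal R_\eta(x).\tag{1.2}$$
The question is how fast these minimizers approach a sparse, that is finitely supported, solution $x^\dagger$ of (1.1).

### 1.1 Related works

Sparsity regularization of ill-posed problems goes back to Daubechies, Defrise and De Mol [3]. Rates are usually derived from a variational inequality, a method introduced in [8]. Grasmair, Haltmeier and Scherzer [7] used it to prove a linear rate for the $\ell_1$ penalty, and Grasmair [6] treated separable non-convex penalties. Burger, Flemming and Hofmann [2, Lemma 5.1] obtained the inequality for $\ell_1$ by splitting the coordinates into two groups. Their lemma is the model for ours.

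Ding and Han [4, 5] analyzed the $\ell_1-\eta\ell_2$ penalty. Li and Ding adapted that analysis to $\mathcal R_\eta$, for linear operators in [9] and for nonlinear ones in [10]. Yu and Huang [11, Lemma 2.3] later proved a cone inequality for the constrained minimization of $\mathcal R_\eta$ in finite dimensions. It concerns points with $\mathcal R_\eta(x)\le\mathcal R_\eta(x^\dagger)$, which minimizers of (1.2) need not satisfy. Penalties built from the products $|x_i||x_j|$, the form of $\mathcal R_1$ used below, appear in [1].

### 1.2 Contribution and organization

The main result of [10] is the pair of rate theorems, Theorems 3.5 and 3.11, with their versions for the discrepancy principle, Theorems 3.7 and 3.12. All references to [10] are to its arXiv version.

The first rate rests there on Lemmas 3.3 and 3.4. These expand a difference of squares and need a source element for $x^\dagger$ itself. The second rests on Lemma 3.10, which imports a different computation from [9, Lemma 3.7]. Both routes use coercivity to bound the factors $|x_i|+|x_i^\dagger|$ produced by the negative term of the penalty.

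We never estimate that term separately. Instead we write
$$\mathcal R_\eta(x)=\eta\mathcal R_1(x)+(1-\eta)\|x\|_1^2,\qquad \mathcal R_1(x)=\sum_{i\ne j}|x_i||x_j|,\tag{1.3}$$
where every term is nonnegative. The triangle inequality then gives one lower bound, Lemma 2.1, containing both the quadratic and the linear growth of the penalty. Coercivity, the a priori bound and the additional source element drop out. The passage from a variational inequality to a rate is the standard one.

Section 2 proves Lemma 2.1 and the sparsity theorem. Section 3 derives the rates. Section 4 recovers the statements of [10] with their constants. It also supplies a step missing from [10] and records two places where the constants given there need care.

## 2 Properties of the regularization problem

### 2.1 An inequality for the penalty

Fix $x^\dagger\in\ell_1$ with support $I$. Let $x_I$ be the sequence that agrees with $x$ on $I$ and vanishes elsewhere. For $x\in\ell_1$ we write throughout
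$$h=x-x^\dagger,\quad s=\|x^\dagger\|_1,\quad a=\|h_I\|_1,\quad b=\|h_{I^c}\|_1,\quad \Delta=\mathcal R_\eta(x)-\mathcal R_\eta(x^\dagger).$$

**Lemma 2.1.** *For $0<\eta\le1$ and every $x\in\ell_1$,*
$$\Delta+2sa\ \ge\ (1-\eta)(a^2+b^2)+2|s-a|\,b\ \ge\ (1-\eta)\max\{\|h\|_2^2,\ 2sb\}.\tag{2.1}$$

**Proof.** We start from the two-factor Weierstrass product inequality
$$|x_i||x_j|\ge|x_i^\dagger||x_j^\dagger|-|x_i^\dagger||h_j|-|h_i||x_j^\dagger|.$$
If $|h_i|\ge|x_i^\dagger|$ or $|h_j|\ge|x_j^\dagger|$, its right side is nonpositive. Otherwise it follows by multiplying the bounds $|x_k|\ge|x_k^\dagger|-|h_k|>0$ for $k=i,j$. Summing over $i\ne j$ in $I$ gives
$$\mathcal R_1(x_I)\ge\mathcal R_1(x^\dagger)-2sa+2\sum_i|x_i^\dagger||h_i|.\tag{2.2}$$
Since $\|x_I\|_1\ge|s-a|$ and $\|x_{I^c}\|_1=b$, it follows from (1.3) that
$$\begin{aligned}\mathcal R_\eta(x)&=\eta\mathcal R_1(x_I)+(1-\eta)\|x_I\|_1^2+\mathcal R_\eta(x_{I^c})+2\|x_I\|_1b\\&\ge\eta\big(\mathcal R_1(x^\dagger)-2sa\big)+(1-\eta)(s-a)^2+(1-\eta)b^2+2|s-a|b.\end{aligned}$$
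Expanding $(s-a)^2$ gives the first inequality in (2.1). The second holds because $a^2+b^2\ge\|h\|_2^2$ and $a^2+b^2+2(s-a)b=(a-b)^2+2sb$. ∎

### 2.2 Sparsity

Theorem 2.13 of [10] proves sparsity for $q=2$ under a Lipschitz condition on $F'$, and the case $q\ne2$ is left open there. Neither restriction is needed. That proof deletes a coordinate and estimates Taylor remainders. We use a first-order condition, as is customary for the $\ell_1$ penalty (see [2, Section 2]).

**Theorem 2.2 (Sparsity).** *Let $0<\eta\le1$ and $q\ge1$. If $x$ minimizes (1.2) and $F$ has a bounded linear Gâteaux derivative at $x$, then $x$ is sparse.*

**Proof.** We have $x\in\ell_1$ because $\mathcal J^\delta_{\alpha,\eta}(0)<\infty$. Suppose $x\ne0$. Take a set $S$ of $n$ indices in its support, and put $\sigma=\sum_{i\in S}\operatorname{sgn}(x_i)e_i$. For small $t>0$ we have $\|x-t\sigma\|_1=\|x\|_1-tn$, so
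$$\mathcal R_\eta(x)-\mathcal R_\eta(x-t\sigma)=2t\big(n\|x\|_1-\eta\langle x,\sigma\rangle\big)+\mathcal O(t^2)\ge2t(n-1)\|x\|_1+\mathcal O(t^2).$$
Passing from $x$ to $x-t\sigma$ raises the residual $r=\|F(x)-y^\delta\|_Y$ by at most $t\|F'(x)\|\sqrt n+o(t)$. Minimality gives, as $t\to0$,
$$2\alpha(n-1)\|x\|_1\le r^{q-1}\|F'(x)\|\sqrt n,$$
with the convention $0^0=1$. This bounds $n$. ∎

## 3 Convergence rate of the regularized solutions

Both rates use the source condition of [10].

**Assumption 3.1.** The element $x^\dagger\ne0$ is a sparse solution of (1.1), and $F$ has a Fréchet derivative $A=F'(x^\dagger)$ there. For each $i\in I$ there is $\omega_i\in Y$ with $e_i=A^*\omega_i$.

Put $N=|I|\max_{i\in I}\|\omega_i\|_Y$. Since $h_i=\langle\omega_i,Ah\rangle$ for $i\in I$,
$$a\le N\|Ah\|_Y.\tag{3.1}$$

The nonlinearity conditions are imposed on a set $D_\rho=\{x:\mathcal R_\eta(x)\le\rho\}$ with $\rho>\mathcal R_\eta(x^\dagger)$. The estimates therefore concern minimizers in $D_\rho$, as they implicitly do in [10]. Comparing a minimizer $x$ with $x^\dagger$ gives
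$$\alpha\Delta\le\frac{\delta^q-r^q}{q},\qquad r=\|F(x)-y^\delta\|_Y.\tag{3.2}$$
Hence $x\in D_\rho$ automatically if $r\ge\delta$, or if $\delta^q\le q\alpha(\rho-\mathcal R_\eta(x^\dagger))$.

The next lemma is the standard step; compare [7, Proposition 8]. For $q>1$ put
$$B(\kappa)=\frac{\delta^q}{q}+\kappa\delta+\frac{q-1}{q}\,2^{\frac1{q-1}}\kappa^{\frac q{q-1}}.$$

**Lemma 3.2.** *Let $x$ minimize (1.2). Suppose that numbers $\Phi\ge0$ and $C>0$ satisfy*
$$\Phi\le\Delta+C\|F(x)-y\|_Y,\tag{3.3}$$
*and put $\kappa=\alpha C$.*

1. *If $q=1$ and $\kappa<1$, then $\Phi\le(1+\kappa)\delta/\alpha$ and $r\le(1+\kappa)\delta/(1-\kappa)$.*
2. *If $q>1$, then $\Phi\le B(\kappa)/\alpha$ and $r^q\le2qB(\kappa)$.*
3. *(Discrepancy principle) If $\delta\le r\le\tau\delta$, then $\Phi\le C(1+\tau)\delta$.*

**Proof.** By (3.2), (3.3) and $\|F(x)-y\|_Y\le\delta+r$,
$$\alpha\Phi+\frac{r^q}q\le\frac{\delta^q}q+\kappa(\delta+r).\tag{3.4}$$
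This gives 1 and 3. For $q>1$, Young's inequality applied to $(2^{1/q}\kappa)(2^{-1/q}r)$ yields
$$\frac{\delta^q}q+\kappa(\delta+r)\le B(\kappa)+\frac{r^q}{2q},\tag{3.5}$$
which gives 2. ∎

### 3.1 Convergence rate $\mathcal O(\delta^{1/2})$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $0<\eta<1$. Suppose that*
$$\|F(x)-y-Ah\|_Y\le\frac\gamma2\|h\|_2^2\qquad(x\in D_\rho)\tag{3.6}$$
*and that $\Gamma_0:=\gamma sN/(1-\eta)<1$. Then every minimizer in $D_\rho$ satisfies estimates 1–3 of Lemma 3.2 with*
$$\Phi=(1-\eta)(1-\Gamma_0)\|x-x^\dagger\|_2^2,\qquad C=2sN.$$

**Proof.** By (2.1), (3.1) and (3.6),
$$(1-\eta)\|h\|_2^2\le\Delta+2sN\|Ah\|_Y\le\Delta+2sN\|F(x)-y\|_Y+\gamma sN\|h\|_2^2.$$
This is (3.3). ∎

**Remark 3.4 (Parameter choice).** Choose $\alpha\sim\delta^{q-1}$ if $q>1$, or fix $\alpha<1/C$ if $q=1$, or use the discrepancy principle. In each case the minimizers lie in $D_\rho$ for small $\delta$, and $\Phi$, $r$ and $\Delta$ are bounded above by multiples of $\delta$. Theorem 3.3 thus gives $\|h\|_2=\mathcal O(\delta^{1/2})$.

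This rate can be improved without further assumptions. By (3.1) and (3.6),
$$a\le N\Big(r+\delta+\frac\gamma2\|h\|_2^2\Big)=\mathcal O(\delta).$$
Then (2.1) gives $b=\mathcal O(\delta)$, so $\|h\|_1=\mathcal O(\delta)$.

### 3.2 Convergence rate $\mathcal O(\delta)$

The second hypothesis is the tangential cone condition. The restriction $\gamma<1/2$ of [10] is not needed.

**Theorem 3.5.** *Let Assumption 3.1 hold and let $0<\eta<1$. Suppose that, for some $\gamma\ge0$,*
$$\|F(x)-y-Ah\|_Y\le\gamma\|F(x)-y\|_Y\qquad(x\in D_\rho).\tag{3.7}$$
*Then every minimizer in $D_\rho$ satisfies estimates 1–3 of Lemma 3.2 with*
$$\Phi=2s(1-\eta)\|x-x^\dagger\|_1,\qquad C=2s(2-\eta)(1+\gamma)N.$$
*In particular, $\|x-x^\dagger\|_1=\mathcal O(\delta)$ for the parameter choices of Remark 3.4.*

**Proof.** By (2.1), (3.1) and (3.7), every $x\in D_\rho$ satisfies
$$2s(1-\eta)(a+b)\le\Delta+2s(2-\eta)a\le\Delta+C\|F(x)-y\|_Y.$$
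Since $a+b=\|h\|_1$, this is (3.3). ∎

**Remark 3.6 (The case $\eta=1$).** Under (3.7), the linear rate also holds for $\eta=1$ whenever minimizers exist. By the first inequality in (2.1), Lemma 3.2 applies with $\Phi=2|s-a|b$ and $C=2s(1+\gamma)N$. So $r$ and $|s-a|b$ are $\mathcal O(\delta)$. It follows that $a\le N(1+\gamma)(r+\delta)=\mathcal O(\delta)$, and then $b=\mathcal O(\delta)$ because $s>0$.

## 4 Comparison with the original statements

For $q>1$, the residual bound is printed in [10] as $r^q\le qB(\kappa)$. The argument given there is (3.5), which yields the factor $2q$. The printed form does hold with a larger argument: under the hypotheses of Lemma 3.2,
$$r^q\le qB(3\kappa).\tag{4.1}$$
For $r\le2\delta$ this is immediate from (3.4). For $r>2\delta$ we have $\delta^q\le r^q/2$, so (3.4) gives $r^q/(2q)\le\kappa(\delta+r)$. Adding this to (3.4) and using (3.5) with $2\kappa$ gives $r^q\le qB(2\kappa)$.

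### 4.1 The Lipschitz condition

Theorems 3.5 and 3.7 of [10] assume, besides Assumption 3.1, that $F$ is continuously differentiable and
$$\|F'(x)-A\|\le\gamma\|h\|_2\qquad(x\in D_\rho).\tag{4.2}$$
Let $M_1$ be an a priori bound for the $\ell_1$-norm of the minimizer, and put $\omega^\dagger=\sum_{i\in I}x_i^\dagger\omega_i$. The constants in those theorems are
$$C_*=c_1-c_2\eta=(M_1+2s)N+2(1-\eta)\|\omega^\dagger\|_Y,\qquad\Gamma=\frac{\gamma C_*}{2(1-\eta)}<1.$$
Their conclusions are estimates 1–3 with $\Phi=(1-\eta)(1-\Gamma)\|h\|_2^2$ and $C=C_*$, apart from the factor just discussed.

The proof in [10] uses (4.2) only through (3.6). Given (3.6), Theorem 3.3 is stronger, since $2sN<C_*$ and $\Gamma_0<\Gamma$.

However, the usual derivation of (3.6) integrates along the segment from $x^\dagger$ to $x$, and this segment can leave $D_\rho$. For example, $\mathcal R_\eta$ equals $1-\eta$ at $e_1$ and $e_2$, but $1-\eta/2$ at their midpoint. This point is not addressed in [10]. The next proposition settles it without changing the constants. Its last step uses the splitting $\mathcal R_\eta=\mathcal R_1+(1-\eta)\|\cdot\|_2^2$ from [10].

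**Proposition 4.1.** *Under the hypotheses of this subsection, (3.6) holds with $2\gamma$ in place of $\gamma$. Moreover, every $x\in D_\rho$ with $\|x\|_1\le M_1$ satisfies*
$$(1-\eta)(1-\Gamma)\|h\|_2^2\le\Delta+C_*\|F(x)-y\|_Y.$$

**Proof.** Let $z_i$ be the median of $0$, $x_i$ and $x_i^\dagger$, and put $u=z-x^\dagger$ and $v=x-z$. Then
$$u_iv_i\ge0,\qquad|u_i|\le\min\{|x_i^\dagger|,|h_i|\},\qquad|v_i|\le\min\{|x_i|,|h_i|\}.$$
By (1.3), $\mathcal R_\eta$ is nondecreasing in the modulus of each coordinate. Hence the segments $[x^\dagger,z]$ and $[z,x]$ lie in $D_\rho$. Integrating (4.2) along them, with $z+tv-x^\dagger=(1-t)u+th$ on the second, gives
$$\|F(x)-y-Ah\|_Y\le\frac\gamma2\Big[\|u\|_2^2+\|u\|_2\|v\|_2+\|h\|_2\|v\|_2\Big].$$
The bracket is at most $(\|u\|_2+\|v\|_2)^2\le2\|h\|_2^2$, which proves the first claim. Term by term, it is also at most
$$Q:=\sum_i|x_i^\dagger||h_i|+aM_1+\|h\|_2^2.$$
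Since $x^\dagger=A^*\omega^\dagger$,
$$\Delta=\mathcal R_1(x)-\mathcal R_1(x^\dagger)+(1-\eta)\big(\|h\|_2^2+2\langle\omega^\dagger,Ah\rangle\big).$$
Using $\mathcal R_1(x)\ge\mathcal R_1(x_I)$, (2.2) and (3.1), we obtain
$$(1-\eta)Q\le\Delta+C_*\|Ah\|_Y\le\Delta+C_*\|F(x)-y\|_Y+(1-\eta)\Gamma Q.$$
The second claim follows because $Q\ge\|h\|_2^2$. ∎

Lemma 3.2 now gives all error bounds of Theorems 3.5 and 3.7 of [10] exactly as printed, and also the residual bound for $q=1$. For $q>1$ it gives $r^q\le2qB(\alpha C_*)$.

The printed factor $q$ holds if the bound $M_1$, which [10] does not specify, is at least $4s$. In that case $C_*\ge6sN$, so Theorem 3.3 applies with $2\gamma$, and (4.1) gives $r^q\le qB(\alpha C_*)$. For smaller $M_1$ we claim only the factor $2q$, which is what the original argument yields.

### 4.2 The tangential cone condition

Theorems 3.11 and 3.12 of [10] are stated in terms of constants $c_3>0$ and $c_4>c_5$ such that
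$$c_3(1-\eta)\|h\|_1\le\Delta+(c_4-c_5\eta)\|F(x)-y\|_Y.$$
Lemma 3.10 there asserts that such constants exist. With $C$ from Theorem 3.5, take
$$c_3=2s,\qquad c_4=\max\{3,1/(2s)\}\,C,\qquad c_5=0.$$
The proof of Theorem 3.5 gives this inequality on $D_\rho$. Lemma 3.2 and (4.1) then give Theorem 3.11 as printed, including the factor $q$. (The stray $c_1-c_2\eta$ in its formula (3.30) is to be read as $c_4-c_5\eta$.) Estimate 3 of Theorem 3.5 gives $\|h\|_2\le c_4(1+\tau)\delta/(1-\eta)$, which is Theorem 3.12.

**Remark 4.2.** The proof of Lemma 3.10 in [10] proposes the values $c_3=s$ and $c_4-c_5\eta=(2s+\eta M_1)(1+\gamma)N$. These cannot be kept, because they make Theorem 3.11 false for $q=1$.

To see this, take $Y=\ell_2$, $F(x)=x_1e_1$, $x^\dagger=\omega_1=e_1$ and $y^\delta=e_1+\delta e_2$. Let $M_1=2$, $\eta=\gamma=\varepsilon$ and $\alpha=\frac12(1+\varepsilon)^{-3}$, so that $\alpha(c_4-c_5\eta)=(1+\varepsilon)^{-1}<1$. The minimizer is $(1-t)e_1$, where
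$$\frac t{\sqrt{t^2+\delta^2}}=k(1-t),\qquad k=\frac{1-\varepsilon}{(1+\varepsilon)^3}.$$
Thus $t/\delta\to k/\sqrt{1-k^2}$ as $\delta\to0$. This limit is unbounded as $\varepsilon\to0$, while the asserted bound for $t/\delta$ tends to $4$.

## 5 Conclusion

Written as a sum of nonnegative products, the $\ell_1^2-\eta\ell_2^2$ penalty satisfies the global inequality (2.1). Its two lower bounds, $\|h\|_2^2$ and $2sb$, give the two rate theorems of Li and Ding. Used together, they show that the rate is linear under either nonlinearity condition, and the term $2|s-a|b$ covers $\eta=1$ under the tangential cone condition. Sparsity of minimizers follows from a first-order condition for every $q\ge1$.
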